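\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Channel Coding With Cost Variability and a Finite Amount of Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study fixed-length codes for discrete memoryless channels (DMCs) under mean and variance cost constraints, when the feedback link can produce only $L$ different sequences over the whole block. We assume that the dispersion $V(\Gamma)$ is positive and that the Lagrangian of the capacity-cost problem has a unique maximizer. For every fixed $L$, we prove matching achievability and converse results in two regimes. As the error probability $\epsilon$ tends to zero, the optimal second-order coding rate is asymptotic to $-\sqrt{2V(\Gamma)\log_{(L)}(1/\epsilon)}$, where $\log_{(L)}$ is the $L$-fold iterated logarithm. As the rate $R$ increases to $C(\Gamma)$, the reliability function is asymptotic to an explicit constant times $(C(\Gamma)-R)^{2^L/(2^L-1)}$. Thus one bit of feedback turns $\log$ into $\log\log$ and the usual quadratic law into a $4/3$-power law. For one bit, we find the leading term of the gap to capacity at every vanishing subexponential error probability. Under the almost-sure cost constraint, even ideal feedback gives none of these gains.
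\end{abstract}

\section{Introduction}

A code of blocklength $n$ for a cost-constrained DMC can carry about $nC(\Gamma)$ nats, where $C(\Gamma)$ is the capacity-cost function. We call the amount by which a code falls short of $nC(\Gamma)$ its \emph{backoff}. The second-order coding rate (SOCR) describes the least backoff at a fixed error probability $\epsilon$, and the reliability function describes it when $\epsilon$ is exponentially small.

The backoff depends on the form of the cost constraint. The almost-sure (a.s.) constraint is
\begin{align}
\sum_{t=1}^n c(X_t)\le n\Gamma\quad\text{a.s.} \label{as}
\end{align}
Mahmood and Wagner \cite{MW1} proposed the mean and variance constraints
\begin{align}
\E\Big[\sum_{t=1}^n c(X_t)\Big]\le n\Gamma,\qquad \mathrm{Var}\Big(\sum_{t=1}^n c(X_t)\Big)\le nV. \label{mv}
\end{align}
For channels with a unique optimal input distribution and positive dispersion, they showed in \cite{MW1,MW2} that the optimal SOCRs under the two constraints, with and without ideal feedback, are ordered as
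\begin{align}
r_{\text{a.s.}}=r_{\text{a.s.,fb}}<r_{\text{m.v.}}<r_{\text{m.v.,fb}}. \label{hier}
\end{align}
So cost variability makes feedback useful. The last inequality, however, does not say how large the gain can be or how much feedback it requires.

We determine the gain from every fixed finite amount of feedback when the error probability is small. Feedback is called \emph{$L$-ary} if the entire feedback sequence has at most $L$ possible values. Hence $L=1$ means no feedback, and $L=2$ means one bit per block. Under \eqref{mv} with any $V>0$, and under the uniqueness and positive-dispersion conditions of Assumption \ref{ass}, we prove the following.
\begin{itemize}
\item The optimal SOCR is asymptotic to $-\sqrt{2V(\Gamma)\log_{(L)}(1/\epsilon)}$ as $\epsilon\to0$ (Theorem \ref{t1} and Corollary \ref{c1}). For small $\epsilon$, the last step of \eqref{hier} therefore splits into arbitrarily many strict steps, each of which grows without bound.
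\item Near $C(\Gamma)$, the reliability function is asymptotic to an explicit multiple of a power of $C(\Gamma)-R$. The power is $2,\frac43,\frac87,\ldots$ for $L=1,2,3,\ldots$ (Theorem \ref{t2} and Corollary \ref{c2}). The converse holds even if the full channel output is fed back at $L-1$ prearranged times.
\item For $L=2$, one formula gives the leading term of the backoff whenever $\epsilon\to0$ and $\log(1/\epsilon)=o(n)$. Throughout this range, ideal feedback under \eqref{as} does no better to leading order than no feedback (Theorem \ref{t3}).
\end{itemize}
For $L\ge3$, there is a range of error probabilities between those of Theorems \ref{t1} and \ref{t2} that we do not settle.

The two laws have different causes. An encoder that learns of bad noise can compensate by spending more. For moderately small $\epsilon$, it is limited by the variance budget: an extra cost of $s\sqrt n$ may be spent only with probability $O(s^{-2})$. Balancing this against a Gaussian tail gives one logarithm for each available cost level. For very small $\epsilon$, it is limited by time, since no expenditure raises the rate above the unconstrained capacity. Repairing a segment of length $m$ then requires a further segment of length of order $\sqrt{m\log(1/\epsilon)}$, whose own noise must be repaired in turn.

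\subsection{Related Work}

The SOCR under \eqref{as} without feedback is due to Hayashi \cite{Hay}. The feedback gain in \eqref{hier} was obtained in \cite{MW1} by a variant of timid/bold coding \cite{WSA} that uses the feedback once, halfway through the block. Without cost constraints or feedback, the backoff in the moderate deviations regime was found in \cite{AW,PV}. For certain classes of channels, feedback is known not to change it \cite{APV}. Table \ref{tab} lists the closest settings.

Our codes combine two known ideas. The first is to retransmit at high power on rare occasions, which has long been used on the additive white Gaussian noise (AWGN) channel with an expected power constraint \cite{Kra,SDG,MGW}. Those schemes exploit the unbounded input of that channel. The second is threshold decoding with stop feedback \cite{PPV11}. In particular, Yavas, Kostina and Effros \cite{YKE} showed that variable-length codes with $K$ decoding times and mean length $N$ achieve a backoff of order $\sqrt{N\log_{(K-1)}N}$, and left a matching converse open. We borrow their nested-logarithm spacing of decoding times for Theorem \ref{t1}. The square-root recursion in Theorem \ref{t2} resembles the minimax grid for batched bandits \cite{PRCS}.

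Our converses start from the usual information-spectrum bound \cite{VH,PPV10}, with a family of output distributions indexed by types as in \cite{Hay,WSA,MW2}. The new steps are to count the cost levels, and the branching times, that a single message must have.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|l|}
\hline
Paper & Channel & Cost constraint & Feedback & Result\\ \hline
\cite{Hay} & DMC & a.s. & none & optimal SOCR\\
\cite{MW2} & DMC & a.s. & ideal & optimal SOCR\\
\cite{MW1} & DMC & mean and variance & none & optimal SOCR\\
\cite{MW1} & DMC & mean and variance & ideal & strict SOCR gain\\
\cite{MGW} & AWGN & expected & rate-limited & bounds on error decay\\
\cite{YKE} & AWGN, variable length & a.s. & $K$ decoding times & achievability\\
This paper & DMC & mean and variance & $L$-ary & matching bounds as $\epsilon\to0$\\ \hline
\end{tabular}
\caption{The closest earlier settings.}
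\label{tab}
\end{table}

\section{Preliminaries}

The DMC $W$ has finite alphabets $\mathcal A$ and $\mathcal B$, and every output letter is reachable. Logarithms are natural, $\log_{(1)}=\log$, and $\log_{(j+1)}=\log\circ\log_{(j)}$. For a cost function $c:\mathcal A\to[0,\infty)$, write $c(P)=\sum_aP(a)c(a)$ and $C(\Gamma)=\max\{I(P,W):c(P)\le\Gamma\}$. Let $C^\circ$ be the unconstrained capacity, let $P^\circ$ achieve it, and put $Q^\circ=P^\circ W$. Let $\Gamma_0=\min_ac(a)$, and let $\Gamma^*$ be the least cost at which $C(\cdot)$ equals $C^\circ$. We fix $\Gamma\in(\Gamma_0,\Gamma^*)$ and write
\[
C:=C(\Gamma)>0,\qquad \Delta:=C^\circ-C>0 .
\]

\begin{assumption}\label{ass}
For some $\lambda>0$, the function $I(P,W)-\lambda c(P)$ has a unique maximizer $P^*$, and $c(P^*)=\Gamma$. Moreover, with $Q^*=P^*W$,
\[
\sigma^2:=V(\Gamma):=\sum_aP^*(a)\nu_a>0,\qquad \nu_a:=\mathrm{Var}_{Y\sim W(\cdot|a)}\Big(\log\frac{W(Y|a)}{Q^*(Y)}\Big).
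\]
\end{assumption}

The first condition holds at every $\Gamma\in(\Gamma_0,\Gamma^*)$ if the rows of $W$ are linearly independent, because $I(\cdot,W)$ is then strictly concave. More generally, it holds if the capacity-cost-achieving distribution is unique and $C(\cdot)$ is not affine on any nondegenerate interval containing $\Gamma$.

Write $D_a(Q)=D(W(\cdot|a)\|Q)$. The Kuhn--Tucker conditions give, for all $a$,
\begin{align}
D_a(Q^*)\le C+\lambda(c(a)-\Gamma),\qquad D_a(Q^\circ)\le C^\circ. \label{kkt}
\end{align}
In particular, $Q^*$ and $Q^\circ$ have full support. Define
\[
g(P):=C+\lambda(c(P)-\Gamma)-I(P,W),\qquad Q_P:=\tfrac12(PW+Q^*).
\]
The function $g$ is continuous and nonnegative, and it vanishes only at $P^*$. By \eqref{kkt} and the convexity of divergence,
\begin{align}
\sum_aP(a)D_a(Q_P)\le C+\lambda(c(P)-\Gamma)-\tfrac12g(P). \label{mix}
\end{align}

\begin{definition}
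An $(n,M)$ code has a message $\mathsf m$ uniform on $\{1,\ldots,M\}$ and a shared random variable $U$ independent of the message and the channel noise. It specifies feedback symbols $F_t=\phi_t(U,Y^t)$, inputs $X_t=f_t(U,\mathsf m,F^{t-1})$ and an estimate $\hat{\mathsf m}=\psi(U,Y^n)$. Its error probability is $\Prob(\hat{\mathsf m}\ne\mathsf m)$, and its backoff is $B=nC-\log M$.
\end{definition}

\begin{definition}
The feedback is \emph{ideal} if $F_t=Y_t$. It is \emph{$L$-ary} if, for each value of $U$, the sequence $F^{n-1}$ takes at most $L$ values as $Y^n$ ranges over $\mathcal B^n$. It has \emph{$k$ rounds} if $F_t$ is constant except at $k$ times fixed in advance, where it is unrestricted.
\end{definition}

Silence counts as a feedback symbol, so information conveyed by timing is included in $L$. Our $L$-ary codes use $L-1$ prearranged times and send a signal at no more than one of them.

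Let $B_L(n,\epsilon)$ be the least backoff of a code with $L$-ary feedback that satisfies \eqref{mv} and has error probability at most $\epsilon$. Define $B_{\text{a.s.,fb}}(n,\epsilon)$ in the same way for ideal feedback and \eqref{as}. The normalized excess cost of a code is
\[
S:=\frac1{\sqrt n}\Big(\sum_{t=1}^nc(X_t)-n\Gamma\Big).
\]

Unless stated otherwise, limits are taken along an arbitrary sequence of pairs $(n,\epsilon)$ such that
\begin{align}
\ell:=\log(1/\epsilon)\to\infty,\qquad \ell/n\to0, \label{reg}
\end{align}
with $W,c,\Gamma,V$ and $L$ fixed. We write $x\sim y$ for $x/y\to1$. Inequalities in the proofs are asserted for all sufficiently late terms of the sequence.

Two families of scales will be used. The first is
\[
h_j:=\log_{(L+1-j)}(1/\epsilon)\quad(1\le j\le L),\qquad h_{L+1}:=1/\epsilon,
\]
so that $h_1\to\infty$, $h_{j+1}=e^{h_j}$ and $h_L=\ell$. The second is
\[
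d_j:=n\Delta\Big(\frac{2\sigma^2\ell}{n\Delta^2}\Big)^{1-2^{-j}}\quad(j\ge0).
\]
Thus $d_0=n\Delta$ and $d_1=\sigma\sqrt{2n\ell}$, and for $j\ge1$,
\begin{align}
d_j=\sigma\sqrt{2\ell d_{j-1}/\Delta},\qquad d_j=o(d_{j-1}),\qquad \ell+\log n=o(d_j). \label{rec}
\end{align}

\section{Main Results}

\subsection{Second-order performance}

\begin{theorem}\label{t1}
Let Assumption \ref{ass} hold, and fix $V>0$ and $L\ge1$. If $\epsilon\to0$ and $\log(1/\epsilon)=O(n^{1/3})$, then
\[
B_L(n,\epsilon)\sim\sqrt{2nV(\Gamma)\log_{(L)}(1/\epsilon)} .
\]
The lower bound also holds for codes with ideal feedback that satisfy \eqref{mv}, provided that the total cost takes at most $L$ values for each value of $(U,\mathsf m)$.
\end{theorem}
\textit{Proof:} See Section \ref{s1}.

The optimal SOCR with $L$-ary feedback is $r_L(\epsilon):=\liminf_{n\to\infty}\big(-B_L(n,\epsilon)/\sqrt n\big)$.

\begin{corollary}\label{c1}
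Let Assumption \ref{ass} hold, and fix $V>0$ and $L\ge1$. As $\epsilon\to0$,
\[
r_L(\epsilon)\sim-\sqrt{2V(\Gamma)\log_{(L)}(1/\epsilon)} .
\]
Hence $r_{\text{m.v.}}=r_1<r_2<\cdots<r_L<r_{\text{m.v.,fb}}$ for all small enough $\epsilon$, and each of these gaps tends to infinity as $\epsilon\to0$.
\end{corollary}
\begin{IEEEproof}
For each $\epsilon$, choose $n\ge\ell^3$ such that $-B_L(n,\epsilon)/\sqrt n$ is within $1$ of $r_L(\epsilon)$, or exceeds $\ell$ in absolute value if $r_L(\epsilon)$ is infinite. Theorem \ref{t1} rules out the second case for small $\epsilon$ and gives the formula. The rest follows from $r_{L+1}\le r_{\text{m.v.,fb}}$.
\end{IEEEproof}

\subsection{Reliability near the capacity-cost function}

\begin{theorem}\label{t2}
Let Assumption \ref{ass} hold, and fix $V>0$ and $L\ge1$. If \eqref{reg} holds and $d_L/\sqrt{n\log n}\to\infty$, then
\[
B_L(n,\epsilon)\sim d_L=n\Delta\Big(\frac{2V(\Gamma)\log(1/\epsilon)}{n\Delta^2}\Big)^{1-2^{-L}} .
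\]
The lower bound also holds for codes with $L-1$ rounds of feedback that satisfy \eqref{mv}.
\end{theorem}
\textit{Proof:} See Section \ref{s2}.

The condition on $d_L$ holds for every $L$ when $\ell\ge\sqrt n$. For $\epsilon=\exp(-n^\alpha)$, the theorem covers $\frac{2^{L-1}-1}{2^L-1}<\alpha<1$.

Define the reliability function $E_L(R)$ as the supremum of those $E>0$ for which $B_L(n,e^{-nE})\le n(C-R)$ for all large $n$.

\begin{corollary}\label{c2}
Let Assumption \ref{ass} hold, and fix $V>0$ and $L\ge1$. As $R\uparrow C(\Gamma)$,
\[
E_L(R)\sim\frac{\Delta^2}{2V(\Gamma)}\Big(\frac{C(\Gamma)-R}{\Delta}\Big)^{2^L/(2^L-1)} .
\]
\end{corollary}
\begin{IEEEproof}
Fix $\eta>0$. For every small enough $E$, the ratio of $B_L(n,e^{-nE})$ to $n\Delta(2\sigma^2E/\Delta^2)^{1-2^{-L}}$ lies in $[1-\eta,1+\eta]$ for all large $n$. Otherwise we could choose $E_k\to0$ and arbitrarily fast growing $n_k$ that contradict Theorem \ref{t2}. Since $B_L(n,e^{-nE})$ is nondecreasing in $E$, solving for $E$ and letting $\eta\to0$ proves the claim.
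\end{IEEEproof}

Consider the example in \cite{MW2}, a binary symmetric channel with crossover probability $0.3$, $c(x)=x$ and $\Gamma=0.2$. Here $\Delta\approx0.0291$ and $V(\Gamma)\approx0.0966$. At a small gap $\delta=C(\Gamma)-R$, the leading term of the reliability function is about $5.18\,\delta^2$ without feedback and about $0.49\,\delta^{4/3}$ with one bit.

\subsection{One bit of feedback}

\begin{theorem}\label{t3}
Let Assumption \ref{ass} hold, and fix $V>0$. If $\epsilon\to0$ and $\log(1/\epsilon)=o(n)$, then
\begin{align}
B_2(n,\epsilon)\sim\sqrt{2nV(\Gamma)\log\log(1/\epsilon)}+\frac{n^{1/4}\big(2V(\Gamma)\log(1/\epsilon)\big)^{3/4}}{\sqrt\Delta}, \label{onebit}
\end{align}
whereas
\begin{align}
B_1(n,\epsilon)\sim B_{\text{a.s.,fb}}(n,\epsilon)\sim\sqrt{2nV(\Gamma)\log(1/\epsilon)} . \label{nogain}
\end{align}
\end{theorem}
\textit{Proof:} See Section \ref{s3}.

The ratio of \eqref{onebit} to \eqref{nogain} tends to zero. Neither cost variability nor ideal feedback changes the leading term by itself, but cost variability together with one bit changes its order.

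\section{Proof of Theorem \ref{t1}}\label{s1}

\subsection{Achievability}

Every backoff that we wish to achieve, here and in later sections, is of larger order than $\sqrt n$. It is therefore enough to construct codes with error probability at most $\epsilon$ and
\begin{align}
\E[S^2]\to0. \label{small}
\end{align}
Indeed, take such a code of length $n-\lceil\sqrt n\rceil$ and append $\lceil\sqrt n\rceil$ copies of a cheapest letter. The total cost then has variance $o(n)$ and mean at most $n\Gamma-(\Gamma-\Gamma_0-o(1))\sqrt n$, so \eqref{mv} holds. The backoff increases by $O(\sqrt n)$.

For each $k\ge1$, fix a $k$-type that is supported on the support of $P^*$ and is within $1/k$ of $P^*$ in every coordinate. A \emph{$(k,a)$-word} consists of $k$ \emph{regular} symbols, drawn uniformly from the class of this type, followed by $a$ \emph{boosted} symbols, drawn i.i.d.\ from $P^\circ$. Either part may be empty.

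To send an index with $J$ values, we assign an independent $(k,a)$-word to each value. The words are part of $U$. The \emph{score} of a value is the sum of $\log\frac{W(Y_t|x_t)}{Q^*(Y_t)}$ over the regular symbols $x_t$ of its word and of $\log\frac{W(Y_t|x_t)}{Q^\circ(Y_t)}$ over the boosted ones. A value \emph{passes} if its score is at least $\log J+2\ell+(|\mathcal A|+1)\log n$. A \emph{test} succeeds if some value passes, and it then outputs one such value.

\begin{lemma}\label{code}
There is a constant $K$ such that the following holds for $k+a\le n$ and $h>0$. The probability that some wrong value passes is at most $e^{-2\ell}$. The probability that the true value does not pass is at most $e^{-h}$, provided that
\begin{align}
\log J\le kC+aC^\circ-\sigma\sqrt{2kh}-K\big(\sqrt{ah}+h+\ell+\log n\big). \label{size}
\end{align}
\end{lemma}
\begin{IEEEproof}
The chosen type has divergence $O(1/k)$ from $P^*$. Its class thus has probability at least $n^{-|\mathcal A|-1}$ under the i.i.d.\ law $(P^*)^k$, so the uniform law on the class is at most $n^{|\mathcal A|+1}(P^*)^k$. A wrong word is independent of the output, and hence $\E[e^{\text{score}}]\le n^{|\mathcal A|+1}$ for it. Markov's inequality and a union bound give the first claim.

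Given the regular symbols, the true score is a sum of independent bounded terms. Its mean is $kC+aC^\circ+O(1)$ and its variance is $v=k\sigma^2+O(a+1)$. By Bernstein's inequality, it falls more than $\sqrt{2vh}+O(h)$ below its mean with probability at most $e^{-h}$. This gives the second claim.
\end{IEEEproof}

A $(k,a)$-word truncated after $a'\le a$ boosted symbols is a $(k,a')$-word. We may therefore test the same index several times, and bound the errors of each test by imagining that the word is always sent in full. Different indices use independent codebooks. We ignore the rounding of message sizes down to integers, which adds $O(1)$ to the backoff.

Fix $\beta\in(1,\sqrt2)$. For $L=1$, use $(n,0)$-words and $\log J=nC-\beta^2d_1$. Then \eqref{size} holds with $h=\beta^2\ell$, and $|S|=O(n^{-1/2})$ always. After padding, this code satisfies \eqref{as} as well as \eqref{mv}. Letting $\beta\downarrow1$ gives, under \eqref{reg},
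\begin{align}
\max\{B_1,B_{\text{a.s.,fb}}\}\le(1+o(1))d_1. \label{ach0}
\end{align}

Now let $L\ge2$. Put
\[
m=\lceil\beta^6d_1/\Delta\rceil,\qquad a_1=0,\qquad a_j=\big\lceil\beta^2\sigma\sqrt{2nh_j}/C^\circ\big\rceil\quad(2\le j\le L).
\]
Then $m=o(n)$, $a_L<m=O(a_L)$, and $a_j=o(m)$ for $j<L$. The message is a pair of indices, with sizes given by
\[
\log J_1=(n-m)C-\beta^2\sigma\sqrt{2nh_1}-K\ell,\qquad \log J_2=mC-\beta^5d_2 .
\]

The first index is assigned $(n-m,a_L)$-words, and test $j$ takes place at time $n-m+a_j$. The receiver signals the first success among tests $1,\ldots,L-1$, and the transmission of the first index then stops. If there is no such success, the word is completed and test $L$ is applied without feedback. We say that \emph{outcome $j$} occurs if the first index ends at test $j$. The feedback is $L$-ary.

Since $h_j=o(n)$, we have $\sqrt{a_jh_j}+h_j+\log n=o(\sqrt{nh_j})$. Hence test $j$ satisfies \eqref{size} with $h=\beta^2h_j$. It follows that the first index is decoded incorrectly with probability $O(e^{-\beta^2\ell})$, and that outcome $j\ge2$ has probability at most $e^{-\beta^2h_{j-1}}=h_j^{-\beta^2}$.

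After outcome $j$, the remaining $m-a_j$ channel uses carry the second index, as follows.
\begin{itemize}
\item If $j<L$, use $(k,a)$-words with $a=\lceil a_jC/\Delta\rceil=o(m)$ and $k=m-a_j-a$. Then $kC+aC^\circ\ge mC$. For $h=\beta^2\ell$, the subtracted terms in \eqref{size} total at most $(\beta^4+o(1))d_2$, by \eqref{rec}.
\item If $j=L$, use $(0,m-a_L)$-words. Then $(m-a_L)C^\circ\ge mC+(\beta^6-\beta^2)d_1-O(1)$. For $h=\beta^2\ell$, the subtracted terms total $O(d_2)=o(d_1)$.
\end{itemize}
In both cases \eqref{size} holds. The overall error probability is thus $O(e^{-\beta^2\ell})=o(\epsilon)$.

Outcome $1$ uses no boosted symbols, and outcome $j\ge2$ uses $O(\sqrt{nh_j})$ of them. Therefore
\[
\E[S^2]=O(1/n)+\sum_{j=2}^LO\big(h_j^{1-\beta^2}\big)\to0 .
\]
Letting $\beta\downarrow1$, we obtain for $L\ge2$, under \eqref{reg} alone,
\begin{align}
B_L\le(1+o(1))\big(\sigma\sqrt{2nh_1}+d_2\big). \label{ach1}
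\end{align}
If $\ell=O(n^{1/3})$, then $d_2=O(\sqrt n)$. This proves the upper bound in Theorem \ref{t1}.

\subsection{Converse}

The lemmas in this subsection require only \eqref{reg}. They apply to any code, with any feedback, that has error probability at most $\epsilon$ and satisfies
\begin{align}
\E[(S^+)^2]\le V. \label{semi}
\end{align}
Constraint \eqref{mv} implies \eqref{semi}, since $S^+\le|S-\E S|$ when $\E S\le0$. Constraint \eqref{as} implies \eqref{semi} with $V=0$.

Let $\mathcal Q_n$ be the following set of product distributions on $\mathcal B^n$. Cut $\{1,\ldots,n\}$ into at most $L$ intervals, and on each interval use $Q^*$, $Q^\circ$, or $Q_P$ for a type $P$ of length at most $n$. Then $\log|\mathcal Q_n|=O(\log n)$. Define
\[
\imath_q:=\log\frac{\prod_tW(Y_t|X_t)}{q(Y^n)},\qquad
\mathcal E:=\Big\{\min_{q\in\mathcal Q_n}\imath_q\le nC-B-\ell-\log|\mathcal Q_n|\Big\}.
\]

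\begin{lemma}\label{select}
There is a value of $(U,\mathsf m)$ such that, conditioned on it,
\begin{align}
\Prob(\mathcal E)\le6\epsilon,\qquad \E[(S^+)^2]\le3V. \label{good}
\end{align}
\end{lemma}
\begin{IEEEproof}
Fix $q$ and the value of $U$. Given the message, an output $y^n$ for which $\imath_q$ is at most the threshold in $\mathcal E$ has probability at most $M\epsilon\,q(y^n)/|\mathcal Q_n|$. The decoding regions are disjoint. So the probability that such an output occurs and is decoded correctly is at most $\epsilon/|\mathcal Q_n|$. Summing over $q$ and adding the error probability gives $\Prob(\mathcal E)\le2\epsilon$ before conditioning. By Markov's inequality, each bound in \eqref{good} fails on a set of values of $(U,\mathsf m)$ of probability at most $1/3$.
\end{IEEEproof}

\emph{In all converse arguments below, we condition on this value of $(U,\mathsf m)$.} The input $X_t$ is then a function of $Y^{t-1}$. For each distribution $Q$ used in $\mathcal Q_n$, the variables
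\[
Z_t(Q):=\log\frac{W(Y_t|X_t)}{Q(Y_t)}-D_{X_t}(Q)
\]
are martingale differences for the output filtration. They are bounded by a constant $K_0$ that does not depend on $Q$ or $n$, because $Q\ge\min\{Q^*/2,Q^\circ\}$.

\begin{lemma}\label{mart}
Fix $K_0,v>0$ and $\theta\in(0,1)$. Let $N$ be a sum of $m$ martingale differences bounded by $K_0$, and let $\langle N\rangle$ be the sum of their conditional variances. If $h\to\infty$ and $h/m\to0$, then eventually
\[
\Prob\big(N\le-\theta\sqrt{2vmh}\ \text{ or }\ \langle N\rangle<vm\big)\ge e^{-\theta h}.
\]
\end{lemma}
\textit{Proof:} This is a standard tilting argument, included in the Appendix.

The next lemma says that a small backoff forces the excess cost to have a heavy upper tail.

\begin{lemma}\label{tail}
Fix $\theta\in(0,1)$. Suppose that $h\to\infty$, $h=o(n)$, $0\le s=o(\sqrt h)$ and $B+\ell\le\theta^3\sigma\sqrt{2nh}$. Then eventually
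\[
\Prob(S>s)\ge\tfrac12e^{-\theta h}-6\epsilon .
\]
\end{lemma}
\begin{IEEEproof}
Let $\hat P$ be the type of $X^n$. Apply Lemma \ref{mart} to $N=\sum_{t\le n}Z_t(Q^*)$ with $v=\theta^2\sigma^2$. With probability at least $e^{-\theta h}$, at least one of the following holds:
\[
\text{(a)}\ \ N\le-\theta^2\sigma\sqrt{2nh},\qquad\qquad\text{(b)}\ \ \sum_a\hat P(a)\nu_a<\theta^2\sigma^2 .
\]

Suppose that (a) holds and $S\le s$. For $q=(Q^*)^n$, \eqref{kkt} gives $\imath_q\le nC+\lambda s\sqrt n-\theta^2\sigma\sqrt{2nh}$. Since $s\sqrt n+\log|\mathcal Q_n|=o(\sqrt{nh})$, the event $\mathcal E$ occurs.

Suppose that (b) holds and $S\le s$. By compactness, $g(\hat P)\ge g_0$ for a constant $g_0>0$. By Azuma's inequality and a union bound, outside an event of probability $e^{-\Omega(n)}$ we have $\sum_tZ_t(Q_P)\le ng_0/4$ for all $n$-types $P$. Outside this event, \eqref{mix} gives $\imath_q\le nC+\lambda s\sqrt n-ng_0/4$ for $q=(Q_{\hat P})^n$. Since $\sqrt{nh}=o(n)$, the event $\mathcal E$ again occurs.

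Thus $e^{-\theta h}\le\Prob(S>s)+6\epsilon+e^{-\Omega(n)}$, and the last term is at most $\frac12e^{-\theta h}$.
\end{IEEEproof}

We now prove the lower bound in Theorem \ref{t1}. If it fails, then $B\le\theta^4\sigma\sqrt{2nh_1}$ along a subsequence, for some $\theta\in(0,1)$. Put
\[
s_j=\sqrt{12V}\,h_j^{\theta/2}\qquad(1\le j\le L+1).
\]
Since $\ell=O(n^{1/3})$, Lemma \ref{tail} applies with $(h,s)=(h_j,s_j)$ for each $j\le L$. Using $e^{h_j}=h_{j+1}\le1/\epsilon$, we get
\[
\Prob(S>s_j)\ge\tfrac12h_{j+1}^{-\theta}-6h_{j+1}^{-1}\ge\tfrac13h_{j+1}^{-\theta}\qquad(1\le j\le L).
\]
On the other hand, \eqref{good} and Markov's inequality give
\[
\Prob(S>s_j)\le\tfrac14h_j^{-\theta}\qquad(1\le j\le L+1).
\]
So $S$ lies with positive probability in each of the $L+1$ disjoint intervals
\[
(-\infty,s_1],\ (s_1,s_2],\ \ldots,\ (s_L,s_{L+1}].
\]
This is impossible if the total cost takes at most $L$ values given $(U,\mathsf m)$. In particular, it is impossible with $L$-ary feedback. \hfill$\blacksquare$

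\section{Proof of Theorem \ref{t2}}\label{s2}

\subsection{Achievability}

The case $L=1$ is \eqref{ach0}. Let $L\ge2$ and fix $\beta\in(1,\sqrt2)$. Divide the block into $L$ consecutive segments of lengths
\[
n_j=\lceil\beta^6d_{j-1}/\Delta\rceil\quad(2\le j\le L),\qquad n_1=n-\sum_{j\ge2}n_j .
\]
By \eqref{rec}, for every $j$,
\begin{align}
\sigma\sqrt{2n_j\beta^2\ell}\le(\beta^4+o(1))d_j. \label{fluct}
\end{align}
The message consists of $L$ indices, with sizes given by
\[
\log J_j=n_jC-K'\big(\sqrt{n\log n}+\ell\big)\quad(j<L),\qquad \log J_L=n_LC-\beta^5d_L .
\]
These numbers are positive by the hypothesis on $d_L$. The constant $K'$ is chosen so that, for $j<L$, \eqref{size} holds for $(n_j,0)$-words with $h=2\log n$.

As long as no test has failed, index $j$ is sent in segment $j$ with $(n_j,0)$-words and is tested at the end of the segment. By \eqref{fluct}, the last index satisfies \eqref{size} with $h=\beta^2\ell$. The receiver signals only the first failure among tests $1,\ldots,L-1$, so the feedback is $L$-ary.

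If the first failure is at test $j<L$, the remaining $m_j=\sum_{i>j}n_i=O(d_j)$ channel uses are reassigned in two parts.
\begin{itemize}
\item The words for index $j$ are extended by $a_j=\lceil\beta^5d_j/C^\circ\rceil<m_j$ boosted symbols, and the index is tested again. By \eqref{fluct} and $\sqrt{a_j\ell}=o(d_j)$, condition \eqref{size} holds with $h=\beta^2\ell$.
\item Indices $j+1,\ldots,L$ are merged into one index, whose size has logarithm at most $m_jC$. It is sent with $(0,m_j-a_j)$-words. We have
\[
(m_j-a_j)C^\circ=m_jC+m_j\Delta-a_jC^\circ\ge m_jC+(\beta^6-\beta^5)d_j-O(1).
\]
Since $\sqrt{m_j\ell}=o(d_j)$, condition \eqref{size} again holds with $h=\beta^2\ell$.
\end{itemize}

An error requires that a wrong value pass some test, or that the true value not pass the last test available for its index. The error probability is therefore $O(e^{-\beta^2\ell})=o(\epsilon)$.

A failure is signaled with probability at most $Ln^{-2}$. We have $S^2=O(n)$ in that case and $S^2=O(1/n)$ otherwise, so \eqref{small} holds. The backoff is $(\beta^5+o(1))d_L$. Letting $\beta\downarrow1$ gives the upper bound.

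\subsection{Converse}

Condition as in Lemma \ref{select}. We first identify segments of the block during which the encoder cannot react to the noise.

\begin{definition}
A \emph{profile} consists of a division of the block into $L$ consecutive, possibly empty, segments of lengths $n_j$, types $P_j$, and events $A_1\supset\cdots\supset A_L$, such that:
\begin{enumerate}
\item $A_j$ is determined by the outputs that precede segment $j$;
\item on $A_j$, the input has type $P_j$ on segment $j$;
\item $\sum_jn_jc(P_j)\le n\Gamma+\sqrt{6Vn}$.
\end{enumerate}
We take $P_j=P^*$ for an empty segment. The \emph{weight} of the profile is $p=\Prob(A_L)$.
\end{definition}

By \eqref{good}, $\Prob(S\le\sqrt{6V})\ge1/2$. This yields a profile in each of the two feedback models.

\emph{$L$-ary feedback.} There are at most $L$ possible inputs. One of them, $x^n$, has $S\le\sqrt{6V}$ and probability at least $1/(2L)$. Each of the others has a first position at which it differs from $x^n$. Cut the block just before these positions, and add empty segments at the end if necessary. Let $P_j$ be the type of $x^n$ on segment $j$, and let $A_j$ be the event that $X^n$ agrees with $x^n$ on segments $1,\ldots,j$. An input that agrees with $x^n$ through the first position of a segment agrees with it through the whole segment, so property 1) holds. The weight is at least $1/(2L)$.

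\emph{$L-1$ rounds.} Cut the block at the feedback times, so that the input on each segment is a function of the preceding outputs. Among the tuples of segment types that satisfy property 3), choose the most likely one. Let $A_j$ be the event that the first $j$ segments have these types. The weight is at least $\frac12(n+1)^{-L|\mathcal A|}$.

Given a profile, define
\[
T_j:=\sum_{t\in\text{segment }j}Z_t(Q_{P_j}),\qquad \Delta_j:=\Delta-\lambda(c(P_j)-\Gamma).
\]
The numbers $\Delta_j$ are bounded.

\begin{lemma}\label{seg}
If $\Prob(A_j\cap\{T_1+\cdots+T_j\le-z\})>12\epsilon$ for some real $z$, then
\[
z+\frac12\sum_{i\le j}n_ig(P_i)\le B+\sum_{i>j}n_i\Delta_i+\ell+O(\sqrt n).
\]
\end{lemma}
\begin{IEEEproof}
Let $q\in\mathcal Q_n$ use $Q_{P_i}$ on segment $i$ for $i\le j$, and $Q^\circ$ afterwards. Let $T'$ be the sum of $Z_t(Q^\circ)$ over the times after segment $j$. Given the outputs through segment $j$, Chebyshev's inequality shows that $T'\le2K_0\sqrt n$ with probability at least $1/2$. By \eqref{good}, there is therefore an outcome in $A_j\setminus\mathcal E$ with $T_1+\cdots+T_j+T'\le-z+2K_0\sqrt n$.

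At this outcome, apply \eqref{mix} to the segments $i\le j$. On a segment $i>j$, whatever the input is, \eqref{kkt} gives
\[
D_{X_t}(Q^\circ)\le C^\circ=C+\lambda(c(P_i)-\Gamma)+\Delta_i .
\]
Summing and using property 3), we obtain
\[
\imath_q\le nC+\lambda\sqrt{6Vn}-\frac12\sum_{i\le j}n_ig(P_i)+\sum_{i>j}n_i\Delta_i-z+2K_0\sqrt n .
\]
Since the outcome is not in $\mathcal E$, we also have $\imath_q>nC-B-\ell-\log|\mathcal Q_n|$. The lemma follows.
\end{IEEEproof}

\begin{lemma}\label{long}
Suppose that $\log(1/p)=o(\ell)$ and $B\le b$, where $b>0$ and $\ell+\sqrt{n\log(2/p)}=o(b)$. If $n_j/b\to\infty$, then the following hold.
\begin{enumerate}
\item[(i)] $P_j\to P^*$ and $\Delta_j\to\Delta$.
\item[(ii)] Fix $\theta\in(0,1)$, and let $h\to\infty$ with $h\le\ell$. Given any outputs preceding segment $j$ for which $A_j$ holds, we have $T_j\le-\theta^2\sigma\sqrt{2n_jh}$ with probability at least $e^{-\theta h}$.
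\item[(iii)] $(1-o(1))\,\sigma\sqrt{2n_j\ell}\le(1+o(1))b+\sum_{i>j}n_i\Delta_i$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Put $w=K_0\sqrt{2n\log(2/p)}=o(b)$. By Azuma's inequality,
\begin{align}
\Prob(T_1+\cdots+T_i>w)\le p/2\qquad(0\le i\le L). \label{az}
\end{align}
As $p/2>12\epsilon$, Lemma \ref{seg} applies to the last segment with $z=-w$. It gives $\sum_in_ig(P_i)=O(b)$. Hence $g(P_j)\to0$, which proves (i).

Under the conditioning in (ii), $T_j$ is a sum of $n_j$ independent terms, and its law depends only on $n_j$ and $P_j$. By (i), its variance is $(\sigma^2+o(1))n_j$. Also $h\le\ell=o(n_j)$. Lemma \ref{mart} with $v=\theta^2\sigma^2$ gives (ii).

By \eqref{az}, the event $A_j\cap\{T_1+\cdots+T_{j-1}\le w\}$ has probability at least $p/2$. It is determined by the outputs preceding segment $j$. Apply (ii) with $h=\ell$, and note that $\frac p2e^{-\theta\ell}>12\epsilon$. Lemma \ref{seg} then applies with $z=\theta^2\sigma\sqrt{2n_j\ell}-w$. Since $\theta<1$ is arbitrary, (iii) follows.
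\end{IEEEproof}

Suppose that the lower bound in Theorem \ref{t2} fails. Then $B\le b:=\gamma d_L$ along a subsequence, for some $\gamma\in(0,1)$. In both feedback models, $\log(2/p)=O(\log n)$. Moreover $\log n=o(\ell)$, because $d_1\ge d_L$ and $d_L/\sqrt{n\log n}\to\infty$. So the standing hypotheses of Lemma \ref{long} hold. Pass to a further subsequence on which each segment is either \emph{short}, meaning $n_j=O(b)$, or \emph{long}, meaning $n_j/b\to\infty$.

We prove by downward induction on $j=L,\ldots,1$ that
\begin{align}
n_j\max\{\Delta,\Delta_j\}\le(\gamma+o(1))\,d_{j-1}. \label{ind}
\end{align}
For a short segment, $n_j=O(d_L)=o(d_{j-1})$, so \eqref{ind} holds. For a long segment, the right side of Lemma \ref{long}(iii) is at most $(\gamma+o(1))d_j$. This is the definition of $b$ when $j=L$, and it follows from the induction hypothesis and \eqref{rec} when $j<L$. Squaring and using \eqref{rec}, we get
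\[
2\sigma^2\ell\,n_j\le(\gamma^2+o(1))\,d_j^2=(\gamma^2+o(1))\,2\sigma^2\ell\,d_{j-1}/\Delta .
\]
Since $\Delta_j\to\Delta$ and $\gamma^2<\gamma$, this proves \eqref{ind}.

Summing \eqref{ind} over $j$ gives $n\Delta\le(\gamma+o(1))d_0=(\gamma+o(1))n\Delta$, a contradiction. \hfill$\blacksquare$

\section{Proof of Theorem \ref{t3}}\label{s3}

We begin with \eqref{nogain}. The upper bounds are \eqref{ach0}. The lower bound on $B_1$ follows from Theorem \ref{t1} on the terms with $\ell\le n^{1/3}$ and from Theorem \ref{t2} on the others. Suppose that codes satisfying \eqref{as} had $B\le\theta^4d_1$ along a subsequence, with $\theta\in(0,1)$. Lemma \ref{tail} with $h=\ell$ and $s=0$ would give $\Prob(S>0)>0$, which contradicts \eqref{good} with $V=0$.

The right side of \eqref{onebit} equals
\[
b:=\sigma\sqrt{2n\log\ell}+d_2 ,
\]
so the upper bound is \eqref{ach1} with $L=2$. For the lower bound, it suffices to consider codes with $B\le b$. Condition as in Lemma \ref{select} and take the profile constructed above for $2$-ary feedback. It is built from an input $x^n$ with $S\le\sqrt{6V}$, and it has $p\ge1/4$ and $A_2=\{X^n=x^n\}$. The event $A_1$ depends on no outputs, so it is certain. Note that $\ell+\sqrt n=o(b)$ and $b=o(d_1)$. As before, we may pass to a subsequence on which each segment is short or long.

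We first locate the feedback time. If segment 2 is short, then $n_2=O(b)=o(n)$. If it is long, Lemma \ref{long}(iii) gives $\sqrt{n_2\ell}=O(b)=o(\sqrt{n\ell})$. In either case $n_1\sim n$, so segment 1 is long. Lemma \ref{long}(iii) for $j=1$ now gives $n_2\Delta_2\ge(1-o(1))d_1$. Hence segment 2 is long, $\Delta_2\to\Delta$, and by \eqref{rec},
\begin{align}
\sigma\sqrt{2n_2\ell}\ge(1-o(1))\,d_2. \label{n2}
\end{align}

We next show that the other input is rarely used. Fix $0<\theta<\theta'<1$. Lemma \ref{tail} with $h=\ell$ and $s=\ell^{\theta'/2}$ gives $\Prob(S>s)>0$. Since $s>\sqrt{6V}$, the only possible input other than $x^n$ has $S>s$. By \eqref{good},
\[
\Prob(A_2^c)\le3V\ell^{-\theta'} .
\]

Lemma \ref{long}(ii) with $j=1$ and $h=\log\ell$ therefore gives
\[
\Prob\Big(A_2\cap\big\{T_1\le-\theta^2\sigma\sqrt{2n_1\log\ell}\big\}\Big)\ge\ell^{-\theta}-3V\ell^{-\theta'}\ge\tfrac12\ell^{-\theta}.
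\]
This event is determined by the outputs of segment 1. Given it, Lemma \ref{long}(ii) with $j=2$ and $h=\ell$ shows that $T_2\le-\theta^2\sigma\sqrt{2n_2\ell}$ with probability at least $e^{-\theta\ell}$. Since $\frac12\ell^{-\theta}e^{-\theta\ell}>12\epsilon$, Lemma \ref{seg} with $j=2$ and \eqref{n2} yield
\[
B\ge\theta^2\sigma\big(\sqrt{2n_1\log\ell}+\sqrt{2n_2\ell}\big)-\ell-O(\sqrt n)\ge(\theta^2-o(1))\,b .
\]
Letting $\theta\uparrow1$ completes the proof. \hfill$\blacksquare$

\appendices
\section{Proof of Lemma \ref{mart}}

Let $Z_1,\ldots,Z_m$ be the differences and $(\mathcal G_t)$ the filtration. Write $v_t=\E[Z_t^2|\mathcal G_{t-1}]$, $N_t=\sum_{i\le t}Z_i$ and $\langle N\rangle_t=\sum_{i\le t}v_i$. Let $\rho$ be the first $t$ with $\langle N\rangle_t\ge vm$, or $\rho=m$ if there is none. Then $\{t\le\rho\}\in\mathcal G_{t-1}$ and $\langle N\rangle_\rho\le vm+K_0^2$.

Choose $\kappa$ with $\theta<\kappa<\sqrt\theta$, and put $\tau=\kappa\sqrt{2h/(vm)}$, which tends to zero. Define a probability measure $\tilde\Prob$ by
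\[
\frac{d\tilde\Prob}{d\Prob}=\prod_{t\le\rho}\frac{e^{-\tau Z_t}}{\E[e^{-\tau Z_t}|\mathcal G_{t-1}]} .
\]
Since $|Z_t|\le K_0$, Taylor expansion gives, uniformly for $t\le\rho$,
\[
\log\E[e^{-\tau Z_t}|\mathcal G_{t-1}]=\tfrac12\tau^2v_t(1+O(\tau)),\qquad
\tilde\E[Z_t|\mathcal G_{t-1}]=-\tau v_t(1+O(\tau)).
\]
For $t>\rho$, the conditional mean under $\tilde\Prob$ is zero. By Chebyshev's inequality, there is an event $G$ with $\tilde\Prob(G)\ge1/2$ on which both $N_\rho$ and $N=N_m$ are within $2K_0\sqrt m$ of
\[
\sum_{t\le\rho}\tilde\E[Z_t|\mathcal G_{t-1}]=-\tau\langle N\rangle_\rho(1+O(\tau)).
\]

On $G$, either $\langle N\rangle<vm$, or else $\langle N\rangle_\rho\ge vm$ and
\[
N\le-(\kappa-o(1))\sqrt{2vmh}\le-\theta\sqrt{2vmh}.
\]
Also on $G$,
\[
\log\frac{d\tilde\Prob}{d\Prob}\le\tfrac12\tau^2\langle N\rangle_\rho(1+O(\tau))+2K_0\tau\sqrt m\le(\kappa^2+o(1))h .
\]
Hence $\Prob(G)\ge\frac12e^{-(\kappa^2+o(1))h}\ge e^{-\theta h}$. \hfill$\blacksquare$

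\end{document}
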